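\documentclass[reqno,a4paper,12pt]{amsart}
\numberwithin{equation}{section}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\def\R{{\mathbb R}}
\DeclareMathOperator{\ex}{ex}

\begin{document}

\title[Isoperimetric sets of collinear Gaussian mixtures]{Isoperimetric and Cheeger sets of\\ collinear Gaussian mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study mixtures of standard Gaussians on $\R^n$ whose centers lie on a line. For two components with arbitrary weights we solve the isoperimetric problem in every dimension and for every volume: all minimizers are half-spaces perpendicular to the line of centers. The same holds for three components of equal weight, for equally spaced components of equal weight, and for log-concave mixtures with centers in a bounded interval. It can fail for four or more equal weights, and for three unequal weights. For components of equal weight and equal variance, a conjecture of Ca\~nete, Miranda and Vittone is therefore true exactly up to three components. Finally, for an arbitrary compactly supported mixing measure on the line, we determine the Cheeger constant and all Cheeger sets whenever that constant is smaller than $1/2$.
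\end{abstract}

\maketitle

\section{Introduction and results}

Let $\mu$ be a probability measure on $\R^n$ with a smooth positive density. The perimeter of a Borel set $E$ is
\[
P_\mu(E)=\inf\liminf_{k\to\infty}\int|\nabla F_k|\,d\mu,
\]
where the infimum runs over all sequences of Lipschitz functions $F_k:\R^n\to[0,1]$ converging to $\mathbf 1_E$ in $L^1(\mu)$. For a set with Lipschitz boundary it is the integral of the density over the boundary. Sets that differ by a null set are identified. The isoperimetric function and the Cheeger constant of $\mu$ are
\[
I_\mu(v)=\inf\{P_\mu(E):\mu(E)=v\},\qquad
h_\mu=\inf_{0<v<1}\frac{I_\mu(v)}{\min\{v,1-v\}}.
\]
A set with $0<\mu(E)<1$ is \emph{isoperimetric} if $P_\mu(E)=I_\mu(\mu(E))$. It is a \emph{Cheeger set} if $P_\mu(E)=h_\mu\min\{\mu(E),1-\mu(E)\}$, and then it is also isoperimetric. The lower Minkowski content is never smaller than $P_\mu$ (see \cite{ADG}), and the two agree on half-spaces and slabs. Theorems \ref{thm:iso} and \ref{thm:cheeger} below therefore hold for the Minkowski content as well.

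We write $\gamma_n$ for the standard Gaussian measure on $\R^n$, and $\varphi$ and $\Phi$ for the density and distribution function of $\gamma_1$. By the theorem of Borell \cite{Borell} and Sudakov--Tsirel'son \cite{ST}, the isoperimetric function of $\gamma_n$ is $I=\varphi\circ\Phi^{-1}$. Half-spaces are the only minimizers \cite{CK}.

In response to a question of Brancolini, Ca\~nete, Miranda and Vittone \cite[Question 6]{CMV} conjectured that for a finite sum of Gaussians centered on a line, half-spaces perpendicular to that line are isoperimetric; see also the introduction of \cite{BDLZ}. Berry, Dannenberg, Liang and Zeng \cite{BDLZ} proved this for two Gaussians of equal weight on the real line, and gave evidence for it in the plane. Liehr \cite{Liehr} treated two standard Gaussians with arbitrary weights in any dimension. He determined the Cheeger constant and showed that the Cheeger sets are perpendicular half-spaces. He also proved the isoperimetric inequality among sets that contain at least half of one component and at most half of the other \cite[Theorem 2.5]{Liehr}. This leaves open the isoperimetric problem for general sets, and both problems for more than two components. Non-sharp functional inequalities for two-component mixtures can be found in \cite{CM}.

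\subsection{Main results}
Throughout, $\rho$ is a compactly supported probability measure on $\R$ which is not a point mass, and
\begin{equation}\label{eq:mu}
\mu=\int\gamma_n(\cdot-ze_1)\,d\rho(z).
\end{equation}
Up to a rigid motion, this covers every mixture of two or more standard Gaussians with distinct collinear centers. Writing points as $(x,y)\in\R\times\R^{n-1}$, we have $\mu=\mu_1\otimes\gamma_{n-1}$, where $\mu_1$ has distribution function and density
\[
Q(x)=\int\Phi(x-z)\,d\rho(z),\qquad w=Q'.
\]
Put $J=w\circ Q^{-1}$, $H_t^-=\{x<t\}$ and $H_t^+=\{x>t\}$. Among these half-spaces, the two of measure $v$ have perimeters $J(v)$ and $J(1-v)$.

\begin{theorem}\label{thm:iso}
Let $n\ge1$, let $\mu$ be as in \eqref{eq:mu}, and assume one of the following:
\begin{enumerate}
\item[(i)] $\rho$ consists of two atoms, with arbitrary weights;
\item[(ii)] $\rho$ consists of three atoms of equal weight;
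\item[(iii)] $\rho$ is uniform on a finite arithmetic progression;
\item[(iv)] $w$ is log-concave, which holds for instance if $\rho$ is supported in an interval of length $2$.
\end{enumerate}
Then
\[
I_\mu(v)=\min\{J(v),J(1-v)\}\qquad\text{for all }v\in(0,1),
\]
and every isoperimetric set is one of the half-spaces $H_t^\pm$.
\end{theorem}

Case (i) extends the half-space characterization in \cite[Theorem 1.1]{Liehr} from Cheeger sets to isoperimetric sets of every volume. In all four cases the Cheeger constant of $\mu$ equals
\begin{equation}\label{eq:sigma}
\sigma=\min_{x\in\R}\frac{w(x)}{\min\{Q(x),1-Q(x)\}}.
\end{equation}
The minimum exists because the quotient tends to infinity with $|x|$. For every $\rho$, the number $\sigma$ is the Cheeger constant of $\mu_1$ \cite[Theorem 1.3]{BH}, and $h_\mu\le\sigma\le\sqrt{2/\pi}$. General tensorization results such as \cite{BH} reverse the first inequality only up to a constant factor. Our second theorem gives equality for any number of components, with any weights and spacing, provided that $\sigma<\frac12$.

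\begin{theorem}\label{thm:cheeger}
Let $n\ge1$ and let $\mu$ be as in \eqref{eq:mu}. Then $\min\{h_\mu,\frac12\}=\min\{\sigma,\frac12\}$.

Suppose that $\sigma<\frac12$, so that $h_\mu=\sigma$. Let $r^*$ be the median of $\mu_1$ and let $\mathcal O$ be the set of minimizers in \eqref{eq:sigma}. Then the Cheeger sets of $\mu$ are exactly the following sets and their complements:
\begin{enumerate}
\item the half-spaces $H_t^-$ with $t\in\mathcal O$;
\item the unions $H_s^-\cup H_t^+$ with $s,t\in\mathcal O$, $s<r^*<t$ and $Q(s)+1-Q(t)\le\frac12$.
\end{enumerate}
\end{theorem}

The assumption $\sigma<\frac12$ holds as soon as the centers are moderately spread out. Indeed, $1/\sigma\ge\int\min\{Q,1-Q\}\,dx=\int|x-r^*|\,d\mu_1\ge\int|z-r^*|\,d\rho$. So it suffices that $\int|z-c|\,d\rho>2$ for all $c\in\R$. If $\sigma\ge\frac12$ and Theorem \ref{thm:iso} does not apply, we obtain only $\frac12\le h_\mu\le\sigma$, and we do not know whether $h_\mu=\sigma$.

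The last theorem shows that Theorem \ref{thm:iso} does not extend to all collinear mixtures.

\begin{theorem}\label{thm:counter}
\leavevmode
\begin{enumerate}
\item For every $N\ge4$ there are a measure $\rho$ with $N$ atoms of equal weight and a volume $v\in(0,1)$ such that, in every dimension, no half-space of measure $v$ is isoperimetric for $\mu$.
\item Let $\rho=\frac25\delta_{-d}+\frac15\delta_0+\frac25\delta_d$ with $d$ sufficiently large, and let $n\ge2$. Then $I_\mu(\frac1{20})<I_{\mu_1}(\frac1{20})$. No isoperimetric set of measure $\frac1{20}$ is a half-space or a cylinder $A\times\R^{n-1}$.
\end{enumerate}
\end{theorem}

Hence, for sums of $N$ standard Gaussians of equal weight, the conjecture of \cite{CMV} holds for every choice of collinear centers if and only if $N\le3$. Components with different variances are not considered here.

\subsection{Outline and proof approach}
Theorem \ref{thm:iso} is proved in Section \ref{sec:iso}. In cases (i)--(iii) we start, as in \cite{Liehr}, from the Gaussian isoperimetric inequality for each component together with the shift inequality. We then rearrange the masses that the components assign to the set, and use the concavity of $I$. Case (iv) rests on the second variation along translations. This method was used by McGonagle and Ross \cite{MR} in Gauss space, and by Rosales \cite{Rosales} for log-concave perturbations of the Gaussian. Our densities are log-convex perturbations.

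For Theorem \ref{thm:cheeger} we would like to use a Bobkov-type inequality \cite{Bobkov,BL,BM} with the profile $\sigma\min\{v,1-v\}$, but the concave corner at $v=\frac12$ prevents this. In Section \ref{sec:nested} we show that, along any nested family of subsets of the line, the corner can be replaced by a Gaussian arc that depends on the family. This is the main new step. Sections \ref{sec:cheeger} and \ref{sec:counter} contain the proofs of Theorems \ref{thm:cheeger} and \ref{thm:counter}.

\section{Isoperimetric inequalities}\label{sec:iso}

\subsection{Preliminaries}
The function $I$ is strictly concave, with $I'(\Phi(t))=-t$ and $II''=-1$. We extend it by zero outside $[0,1]$.

Write $w=e^{-V}$. The function $V$ is real-analytic, and $1-V''(x)$ is the variance of the probability measure proportional to $\varphi(x-z)\,d\rho(z)$. Differentiating $J\circ Q=w$ twice, we obtain
\begin{equation}\label{eq:V}
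(JJ'')\circ Q=-V'',\qquad V''<1.
\end{equation}
If $\rho$ is supported in an interval of length $2$, this variance is at most $1$, so $w$ is log-concave. A set $A\subset\R$ of finite perimeter is a locally finite union of intervals, and
\[
P_\mu(A\times\R^{n-1})=P_{\mu_1}(A)=\sum_{x\in\partial A}w(x).
\]

We use two known inequalities. The first is Bobkov's inequality \cite{Bobkov}: for Lipschitz $F:\R^m\to[0,1]$,
\begin{equation}\label{eq:bobkov}
I\Bigl(\int F\,d\gamma_m\Bigr)\le\int\sqrt{I(F)^2+|\nabla F|^2}\,d\gamma_m.
\end{equation}
It implies $P_{\gamma_m}(E)\ge I(\gamma_m(E))$. The second is the shift inequality; see \cite{KL} and \cite[Theorem 2.3]{Liehr}. Its equality case is that of the Neyman--Pearson lemma.

\begin{theorem}\label{thm:shift}
Let $0<\gamma_n(E)<1$ and $u(z)=\Phi^{-1}(\gamma_n(E-ze_1))$. Then $|u(z)-u(z')|\le|z-z'|$ for all $z,z'\in\R$. If equality holds for some $z\ne z'$, then $E$ is one of the half-spaces $H_t^\pm$.
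\end{theorem}

The next lemma is a form of Ehrhard symmetrization \cite{Ehrhard}. Let $\mathcal U$ be the class of continuous piecewise affine functions $u:\R\to\R$ with finitely many pieces, none of which is constant. For $u\in\mathcal U$ and a Borel set $E\subset\R^n$, put
\[
\mathcal F(u)=\int\varphi(u)\sqrt{1+u'^2}\,d\mu_1,\qquad
f_E(x)=\gamma_{n-1}(\{y:(x,y)\in E\}).
\]
For $n=1$ we read $f_E=\mathbf 1_E$.

\begin{lemma}\label{lma:reduction}
If $P_\mu(E)<\infty$, then there are $u_k\in\mathcal U$ such that $\Phi\circ u_k\to f_E$ in $L^1(\mu_1)$ and $\limsup_k\mathcal F(u_k)\le P_\mu(E)$.
\end{lemma}

\begin{proof}
Choose Lipschitz functions $F_k$ with values in $[0,1]$ such that $F_k\to\mathbf 1_E$ in $L^1(\mu)$ and $\int|\nabla F_k|\,d\mu\to P_\mu(E)$. Let $f_k(x)=\int F_k(x,y)\,d\gamma_{n-1}(y)$, so that $f_k\to f_E$ in $L^1(\mu_1)$. By \eqref{eq:bobkov} in the variable $y$ and the triangle inequality in $\R^2$,
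\[
\int\sqrt{I(f_k)^2+f_k'^2}\,d\mu_1\le\int\sqrt{I(F_k)^2+|\nabla F_k|^2}\,d\mu\le P_\mu(E)+o(1),
\]
because $\int I(F_k)\,d\mu\to0$.

The left-hand side is continuous with respect to $f_k$ in the norm of $W^{1,1}(\mu_1)$, and it equals $\mathcal F(u)$ at the function $\Phi\circ u$. It remains to approximate $f_k$ in this norm by functions $\Phi\circ u$ with $u\in\mathcal U$. For this, write $\varepsilon+(1-2\varepsilon)f_k=\Phi\circ\tilde u$ with $\tilde u$ bounded and Lipschitz, and approximate $\tilde u$ in $W^{1,1}(\mu_1)$ by elements of $\mathcal U$.
\end{proof}

\subsection{Finite mixtures}
In this subsection $\rho=\sum_{i=1}^Np_i\delta_{z_i}$ with $p_i>0$ and $z_1<\dots<z_N$.

\begin{lemma}\label{lma:monotone}
Let $(u_i)_{i=1}^N$ be a monotone sequence with $|u_{i+1}-u_i|\le z_{i+1}-z_i$ for all $i<N$, and let $v=\sum p_i\Phi(u_i)$. Then
\[
\sum p_i\varphi(u_i)\ge\min\{J(v),J(1-v)\}.
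\]
If equality holds, then $|u_N-u_1|=z_N-z_1$.
\end{lemma}

\begin{proof}
After a reflection we may assume that $(u_i)$ is nonincreasing. Let $t=Q^{-1}(v)$, $s_i=t-z_i$ and $c_i=\Phi(s_i)-\Phi(u_i)$. Then $\sum p_ic_i=0$. Since $s_i-u_i$ is nonincreasing in $i$, there is an index $k\ge1$ such that $c_i\ge0$ for $i\le k$ and $c_i<0$ for $i>k$.

The tangent line to $I$ at $\Phi(u_i)$ gives $\varphi(s_i)\le\varphi(u_i)-u_ic_i$, with strict inequality unless $s_i=u_i$. Therefore
\[
\sum p_i\varphi(u_i)-J(v)\ge\sum p_iu_ic_i=\sum p_i(u_i-u_k)c_i\ge0,
\]
and equality forces $u_i=t-z_i$ for all $i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:iso} in cases (i)--(iii)]
Let $\mu(E)=v\in(0,1)$ and $u_i=\Phi^{-1}(\gamma_n(E-z_ie_1))$. The Gaussian isoperimetric inequality, applied to each component, and Theorem \ref{thm:shift} give
\[
v=\sum p_i\Phi(u_i),\qquad P_\mu(E)\ge\sum p_i\varphi(u_i),\qquad |u_i-u_j|\le|z_i-z_j|.
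\]
We claim that a weight-preserving permutation turns $(u_i)$ into a sequence satisfying the assumptions of Lemma \ref{lma:monotone}.

In case (i), every sequence is monotone.

In case (ii), there is nothing to do if $u_2$ lies between $u_1$ and $u_3$. If $u_1$ lies between $u_2$ and $u_3$, take $(u_2,u_1,u_3)$ and note that $|u_3-u_1|\le|u_3-u_2|\le z_3-z_2$. If $u_3$ lies between $u_1$ and $u_2$, take $(u_1,u_3,u_2)$ and argue in the same way.

In case (iii), let $d$ be the common difference and sort the $u_i$. The original sequence visits every value and its steps have length at most $d$. Hence consecutive terms of the sorted sequence differ by at most $d$.

Lemma \ref{lma:monotone} now yields $P_\mu(E)\ge\min\{J(v),J(1-v)\}$, and this value is attained by a half-space $H_t^\pm$. If $E$ attains it, then $|u_i-u_j|=z_N-z_1\ge|z_i-z_j|$ for some $i\ne j$. By Theorem \ref{thm:shift}, $E$ is one of the half-spaces $H_t^\pm$.
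\end{proof}

\subsection{Log-concave mixtures}

\begin{proof}[Proof of Theorem \ref{thm:iso} in case (iv)]
Here $0\le V''<1$. The zeros of $V''$ are isolated, since $V''$ is analytic and does not vanish identically.

\smallskip
\textit{Step 1: the plane.} Let $n=2$, and write the density of $\mu$ as $e^{-U}$ with $U(x,y)=V(x)-\log\varphi(y)$. We use the following facts from \cite[Section 2, Proposition 3.2 and Lemma 3.8]{RCBM}. Isoperimetric sets exist for every volume. The boundary $\Sigma$ of such a set is a smooth, properly embedded, possibly disconnected curve. If $\nu=(\nu_1,\nu_2)$ is its inner normal and $\kappa$ its curvature, then $\kappa+\nabla U\cdot\nu$ is constant. Moreover,
\begin{equation}\label{eq:stable}
-\int_\Sigma\phi\,L\phi\,dA\ge0\qquad\text{for all }\phi\in C_c^\infty(\Sigma)\text{ with }\int_\Sigma\phi\,dA=0.
\end{equation}
Here $dA=e^{-U}ds$ is a finite measure, and
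\[
L\phi=\phi_{ss}-U_s\phi_s+\bigl(\kappa^2+\nabla^2U(\nu,\nu)\bigr)\phi,
\]
with $s$ the arc length. Differentiating $\kappa+\nabla U\cdot\nu$ along $\Sigma$ gives $L(\nu\cdot\xi)=\nabla^2U(\nu,\xi)$ for every $\xi\in\R^2$. Thus
\[
L\nu_1=V''\nu_1,\qquad L\nu_2=\nu_2.
\]

Let $\chi_R=\chi(\cdot/R)$, where $\chi\in C_c^\infty(\R^2)$ equals $1$ near the origin. Since $V''$ is bounded, $\kappa$ grows at most linearly. So $|\kappa|\,|\nabla\chi_R|$ is bounded uniformly in $R\ge1$ and tends to zero pointwise as $R\to\infty$. Integrating $\chi_R(\nu_1L\nu_2-\nu_2L\nu_1)$ by parts and letting $R\to\infty$, we find
\begin{equation}\label{eq:orth}
\int_\Sigma(1-V'')\nu_1\nu_2\,dA=0.
\end{equation}

Choose unit vectors $\xi_R$ with $\int_\Sigma\chi_R\,\nu\cdot\xi_R\,dA=0$, and let $\xi$ be a limit point of $\xi_R$ as $R\to\infty$. For $\psi=\nu\cdot\xi_R$, inequality \eqref{eq:stable} with $\phi=\chi_R\psi$ reads
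\[
\int_\Sigma\chi_R^2\,\psi L\psi\,dA\le\int_\Sigma(\chi_R)_s^2\,\psi^2\,dA.
\]
Passing to the limit and using \eqref{eq:orth}, we obtain
\[
\int_\Sigma V''(\nu\cdot\xi)^2\,dA+\xi_2^2\int_\Sigma(1-V'')\nu_2^2\,dA\le0.
\]

Suppose that $\nu_2$ does not vanish identically. Then $\xi_2=0$ and $V''\nu_1^2=0$ on $\Sigma$. Where $\nu_2\ne0$, the curve is locally a graph over the $x$-axis, so $\nu_1=0$ there. The set $\{\nu_2\ne0\}=\{|\nu_2|=1\}$ is therefore open and closed in $\Sigma$, and $\Sigma$ contains a horizontal line. On this line, \eqref{eq:stable} says that $\int\phi^2\,d\mu_1\le\int\phi'^2\,d\mu_1$ for all $\phi\in C_c^\infty(\R)$ of mean zero. By approximation, $\mu_1$ has variance at most $1$. This is false, since the variance equals $1+\operatorname{Var}(\rho)$.

Hence $\Sigma$ is a locally finite union of vertical lines. Suppose that it contains two consecutive lines $x=a$ and $x=b$. Moving them with $Q(b)-Q(a)$ fixed preserves the volume. By \eqref{eq:V} the function $J$ is strictly concave, so one of the two directions of motion lowers $J(Q(a))+J(Q(b))$. This contradicts minimality. Thus $\Sigma$ is a single vertical line, which proves the theorem for $n=2$.

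\smallskip
\textit{Step 2: arbitrary dimension.} Given $E\subset\R^n$ of finite perimeter, let $E^*=\{(x,y)\in\R^2:\Phi(y)<f_E(x)\}$. Its measure under $\mu_1\otimes\gamma_1$ is $v=\mu(E)$. With $u_k$ as in Lemma \ref{lma:reduction}, the sets $\{y<u_k(x)\}$ converge to $E^*$ in measure and have perimeter $\mathcal F(u_k)$. By lower semicontinuity and Step 1,
\[
P_\mu(E)\ge P_{\mu_1\otimes\gamma_1}(E^*)\ge\min\{J(v),J(1-v)\}.
\]
If equality holds throughout, then $E^*$ is a vertical half-plane. So $f_E$ is the indicator function of a half-line, and $E=H_t^\pm$ for some $t$.
\end{proof}

\section{Nested sets on the line}\label{sec:nested}

In this section a \emph{simple set} is a finite union of intervals, considered up to finitely many points. Its boundary consists of the jump points of its indicator function in the ambient open interval, and $|\cdot|$ denotes Lebesgue measure.

\begin{proposition}\label{prop:nested}
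Let $0<h\le\frac12$, and let $\mathsf J\in C^2(0,1)$ satisfy
\[
\mathsf J(v)\ge h\min\{v,1-v\}\ \text{ on }(0,1),\qquad
\mathsf J\mathsf J''\ge-1\ \text{ on }\bigl[\tfrac1{200},\tfrac{199}{200}\bigr].
\]
Let $\mathcal C$ be a family of simple subsets of $(0,1)$ that is totally ordered by inclusion. Then there is a Lipschitz function $K$ on $[0,1]$ such that
\begin{enumerate}
\item $K(v)\ge h\min\{v,1-v\}$ for all $v\in[0,1]$;
\item $K''\ge-1/K$ on $(0,1)$ in the sense of distributions;
\item $\sum_{t\in\partial A}\mathsf J(t)\ge K(|A|)$ for all $A\in\mathcal C$.
\end{enumerate}
\end{proposition}

We first introduce the Gaussian arcs from which $K$ is built. Put $M=1/h\ge2$. For $|\lambda|\le h$ define
\[
g_\lambda(\delta)=\frac{I\bigl(\Phi(\lambda)-\varphi(\lambda)\delta\bigr)}{\varphi(\lambda)}\quad(\delta\in\R),\qquad
\psi_\lambda(\delta)=\bigl(g_\lambda(\delta)-1+h\delta\bigr)_+\quad(0\le\delta\le M).
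\]
Then $g_\lambda(0)=1$, $g_\lambda'(0)=\lambda$, $g_\lambda(-\delta)=g_{-\lambda}(\delta)$, and $g_\lambda g_\lambda''=-1$ wherever $g_\lambda>0$. For $\delta\ge0$, the function $g_\lambda$ is positive exactly when $\delta<L_\lambda$, where
\begin{equation}\label{eq:L}
L_\lambda=\frac{\Phi(\lambda)}{\varphi(\lambda)}\le\frac{\Phi(1/2)}{\varphi(1/2)}<1.97<M.
\end{equation}
By concavity of $g_\lambda$ on $[0,L_\lambda]$, the set $\{\psi_\lambda>0\}$ is an interval $(0,D_\lambda)$ with $D_\lambda<L_\lambda$, and
\begin{equation}\label{eq:psi}
\psi_{-h}=0,\qquad\psi_\lambda(\delta)\le2h\delta,\qquad\psi_\lambda(M)=0.
\end{equation}

On $[0,L_\lambda)$ we use the parameter $x\ge0$ given by
\[
\delta=\int_0^xe^{\lambda t-t^2/2}\,dt,\qquad\text{so that}\quad
g:=g_\lambda(\delta)=e^{\lambda x-x^2/2},\quad g_\lambda'(\delta)=\lambda-x.
\]
Since $\int_0^xte^{\lambda t-t^2/2}\,dt=\lambda\delta+1-g$, differentiation with respect to $\lambda$ at fixed $\delta$ gives
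\begin{equation}\label{eq:zeta}
\zeta:=\partial_\lambda g_\lambda(\delta)=\lambda g+(x-\lambda)(1+\lambda\delta).
\end{equation}
As a function of $x$, this satisfies $\zeta(0)=0$ and $\zeta'=1+\lambda\delta$. Because $h\delta\le1$,
\begin{equation}\label{eq:zetaprime}
0\le\zeta'\le\frac{h+|\lambda|}{h}.
\end{equation}
In particular, $\psi_\lambda$ is nondecreasing in $\lambda$.

Let $\Lambda:\R\to[-h,h]$ be the inverse of $\lambda\mapsto\lambda+\lambda|\lambda|/(2h)$ on $[-\frac{3h}2,\frac{3h}2]$, extended by the constants $\pm h$. This function is odd and nondecreasing, and $\Lambda'=h/(h+|\Lambda|)$ on $(-\frac{3h}2,\frac{3h}2)$. Put
\[
\Psi(\tau,\delta)=\psi_{\Lambda(\tau)}(\delta).
\]

\begin{lemma}\label{lma:slide}
If $|\tau|\le\frac{3h}2$ and $\delta,\delta+r\in[0,M]$, then
\[
\Psi(\tau+r,\delta+r)\le\Psi(\tau,\delta)+2hr_+.
\]
\end{lemma}

\begin{proof}
The function $\Psi$ is continuous and nonnegative, and it vanishes for $\tau\le-\frac{3h}2$. So it suffices to estimate $Z=(\partial_\tau+\partial_\delta)\Psi$ at points where $\Psi>0$. We show that $Z\le2h$ at all such points with $\tau\ne\frac{3h}2$, and that $Z\ge0$ when $|\tau|<\frac{3h}2$.

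For $\tau>\frac{3h}2$ we have $Z=2h-x\le2h$. Now let $|\tau|<\frac{3h}2$, $\lambda=\Lambda(\tau)$ and $\eta=h+\lambda>0$. Then
\[
Z=\frac{h\zeta}{h+|\lambda|}+\eta-x.
\]
By \eqref{eq:zetaprime}, $Z$ is nonincreasing in $x$, and so $Z\le\eta\le2h$. It remains to prove $Z\ge0$ at the endpoint $\delta=D_\lambda$.

Write $x=\eta+y$. Whenever $\delta\le D_\lambda$ and $y\ge0$, we have
\[
0\le g-1+h\delta=\int_0^x(\eta-t)e^{\lambda t-t^2/2}\,dt\le\tfrac12\eta^2e^{\lambda_+^2/2}-\tfrac12y^2g,
\]
since $e^{\lambda t-t^2/2}$ decreases for $t\ge\eta$. Hence
\begin{equation}\label{eq:gy}
gy^2\le\eta^2e^{\lambda_+^2/2},\qquad\text{where}\quad g=e^{(\lambda^2-(h+y)^2)/2}\le1.
\end{equation}
At $\delta=D_\lambda$ the integral above vanishes, so $y>0$ and $h\delta=1-g$. Then \eqref{eq:zeta} becomes $h\zeta=\eta(h+y)-\lambda gy$, and the inequality $Z\ge0$ is equivalent to
\begin{equation}\label{eq:goal}
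y\bigl(|\lambda|-\lambda+\lambda g\bigr)\le h\eta.
\end{equation}

\textit{Case 1: $\lambda\ge0$.} It is enough to show that $gy\le\eta$. This is clear if $y\le\eta$. Otherwise $h+y>2\lambda$, and \eqref{eq:gy} gives
\[
(gy)^2\le\eta^2e^{\lambda^2-(h+y)^2/2}\le\eta^2.
\]

\textit{Case 2: $\lambda=-\ell<0$.} Now $\eta=h-\ell$, and \eqref{eq:gy} reads
\[
gy^2\le\eta^2,\qquad-\log g=\tfrac12(y+\eta)(2h+y-\eta).
\]
At $y=\frac32\eta$ we would have
\[
-\log g=\tfrac54\eta\bigl(2h+\tfrac\eta2\bigr)\le\tfrac{25}8h^2\le\tfrac{25}{32}<\log\tfrac94,
\]
which contradicts $gy^2\le\eta^2$. As \eqref{eq:gy} holds all the way up to the endpoint, the endpoint satisfies $y<\frac32\eta$. Using $(2h+\frac\eta2)(2h-\eta)\le4h^2\le1$, we get there
\[
-\tfrac32\log g\le\tfrac{15}8\eta\bigl(2h+\tfrac\eta2\bigr)\le\frac{2\eta}{2h-\eta}=\frac{2(h-\ell)}{h+\ell}\le\log\frac h\ell.
\]
Since $y\le\eta g^{-1/2}$ and $2-g\le g^{-1}$, it follows that $\ell y(2-g)\le\ell\eta g^{-3/2}\le h\eta$. This is \eqref{eq:goal}.
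\end{proof}

We now rescale $\mathsf J$ by setting
\[
j(\delta)=\frac2h\,\mathsf J\Bigl(\frac{1+h\delta}2\Bigr),\qquad|\delta|<M.
\]
Then $j(\delta)\ge1-h|\delta|=h(M-|\delta|)$, and $jj''\ge-1$ for $|\delta|\le1.97$.

\begin{lemma}\label{lma:osculate}
There is $\lambda_0\in[-h,h]$ such that
\[
j(\pm\delta)\ge h(M-\delta)+\psi_{\pm\lambda_0}(\delta)\qquad\text{for }0\le\delta<M.
\]
\end{lemma}

\begin{proof}
Let $\lambda_0$ be the point of $[-h,h]$ closest to $j'(0)$. By symmetry it suffices to treat the sign $+$. If $\lambda_0=-h$, there is nothing to prove.

Otherwise $j'(0)\ge\lambda_0$. The function $z=j-g_{\lambda_0}$ then satisfies $z(0)\ge0$ and $z'(0)\ge0$. By \eqref{eq:L}, it also satisfies $z''\ge z/(jg_{\lambda_0})$ on $[0,L_{\lambda_0})$. Integrating twice, we see that its negative part obeys
\[
z_-(\delta)\le\int_0^\delta(\delta-t)\frac{z_-(t)}{j(t)g_{\lambda_0}(t)}\,dt.
\]
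Gronwall's lemma gives $z\ge0$ on $[0,L_{\lambda_0})$. Together with $j(\delta)\ge1-h\delta$, this proves the claim.
\end{proof}

For a simple set $B\subset(-M,M)$, put
\[
p(B)=\sum_{\delta\in\partial B}j(\delta),\qquad\ex(B)=p(B)-h|B|.
\]
If $|B|<M$, we call $B$ \emph{$\lambda$-admissible} when $\ex(B)\ge\psi_\lambda(M-|B|)$.

\begin{lemma}\label{lma:two}
Every simple set $B\subset(-M,M)$ satisfies $p(B)\ge h\min\{|B|,2M-|B|\}$. If $B_1,B_2$ are disjoint simple sets with $|B_1|,|B_2|<M$, then there are $\lambda_1,\lambda_2\in[-h,h]$ such that $\lambda_1+\lambda_2\ge0$ and $B_i$ is $\lambda_i$-admissible for $i=1,2$.
\end{lemma}

\begin{proof}
Suppose first that $B$ does not contain a neighborhood of $0$. Let $B^\pm=(\pm B)\cap(0,M)$. Let $a^\pm$ be the essential infimum of $B^\pm$, with $a^\pm=M$ if $B^\pm$ is empty, and let
\[
t^\pm=|(a^\pm,M)\setminus B^\pm|=M-a^\pm-|B^\pm|.
\]
If $a^+=b_1<b_2<\cdots$ are the endpoints of $B^+$ in $[0,M)$, then $|B^+|=\sum_i(-1)^{i+1}(M-b_i)$. Therefore
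\[
\sum_i(M-b_i)=|B^+|+2\sum_{i\text{ even}}(M-b_i)\ge|B^+|+2t^+.
\]
The same holds for $B^-$. Applying Lemma \ref{lma:osculate} at the boundary points gives
\begin{equation}\label{eq:ex}
\ex(B)\ge\psi_{\lambda_0}(a^+)+2ht^++\psi_{-\lambda_0}(a^-)+2ht^-\ge0.
\end{equation}
If $B$ contains a neighborhood of $0$, then \eqref{eq:ex} applies to its complement and yields $p(B)\ge h(2M-|B|)$. This proves the first assertion.

By \eqref{eq:psi}, every set with $|B|<M$ is thus $(-h)$-admissible. If it contains a neighborhood of $0$, then $\ex(B)\ge2h(M-|B|)$, so it is even $h$-admissible. Hence we may assume that \eqref{eq:ex} applies to both $B_1$ and $B_2$.

Put $\delta_i=M-|B_i|$. Since $\Lambda$ is odd and nondecreasing, it suffices to find $\tau_1,\tau_2\in\R$ with
\[
\tau_1+\tau_2\ge0,\qquad\ex(B_i)\ge\Psi(\tau_i,\delta_i)\quad(i=1,2).
\]
Say that $B_i$ \emph{leads} on the side $\pm$ if $a_i^\pm\le a_{3-i}^\pm$. In that case $t_i^\pm\ge|B_{3-i}^\pm|$, by disjointness. After relabeling the sets, one of two cases occurs.

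\smallskip
\textit{Case 1: $B_1$ leads on both sides.} Let $r=|B_2|$, $\tau_1=-\frac{3h}2+r$ and $\tau_2=\frac{3h}2-r$. By \eqref{eq:ex}, $\ex(B_1)\ge2hr$. If $r\le\delta_1$, then Lemma \ref{lma:slide} gives
\[
\Psi(\tau_1,\delta_1)\le\Psi(-\tfrac{3h}2,\delta_1-r)+2hr=2hr.
\]
If $r>\delta_1$, the same bound follows from \eqref{eq:psi}. For the second set, Lemma \ref{lma:slide} and \eqref{eq:psi} give
\[
\Psi(\tau_2,\delta_2)=\Psi(\tfrac{3h}2-r,M-r)\le\Psi(\tfrac{3h}2,M)=0\le\ex(B_2).
\]

\textit{Case 2: $B_1$ leads on the side $+$ and $B_2$ on the side $-$.} Put
\[
r_1=t_1^+-|B_1^-|,\qquad r_2=t_2^--|B_2^+|.
\]
Then $r_1+r_2\ge0$, $\delta_1=a_1^++r_1$ and $\delta_2=a_2^-+r_2$. Choose $\tau_0$ with $|\tau_0|\le\frac{3h}2$ and $\Lambda(\tau_0)=\lambda_0$. By \eqref{eq:ex} and Lemma \ref{lma:slide},
\begin{align*}
\ex(B_1)&\ge\Psi(\tau_0,a_1^+)+2h(r_1)_+\ge\Psi(\tau_0+r_1,\delta_1),\\
\ex(B_2)&\ge\Psi(-\tau_0,a_2^-)+2h(r_2)_+\ge\Psi(-\tau_0+r_2,\delta_2).
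\end{align*}
So we may take $\tau_1=\tau_0+r_1$ and $\tau_2=-\tau_0+r_2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:nested}]
Transfer $\mathcal C$ to $(-M,M)$ by the map $v\mapsto(2v-1)/h$. Let $\mathcal C_1$ consist of the members of measure less than $M$, and let $\mathcal C_2$ consist of the complements of the members of measure greater than $M$. Every set in $\mathcal C_1$ is disjoint from every set in $\mathcal C_2$.

Let $\lambda(B)$ be the largest $\lambda\in[-h,h]$ for which $B$ is $\lambda$-admissible. Put $\lambda_i=\inf_{B\in\mathcal C_i}\lambda(B)$, with $\lambda_i=h$ if $\mathcal C_i$ is empty. Lemma \ref{lma:two} gives $\lambda_1+\lambda_2\ge0$. Hence, with $\lambda=\lambda_2$, all sets in $\mathcal C_2$ are $\lambda$-admissible and all sets in $\mathcal C_1$ are $(-\lambda)$-admissible. This means that
\[
p(A)\ge k(|A|-M)\quad\text{for all }A\in\mathcal C,\qquad\text{where}\quad k(\delta)=\max\{g_\lambda(\delta),1-h|\delta|\}.
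\]
For $|A|=M$, the inequality is the first assertion of Lemma \ref{lma:two}.

The function $k$ equals $g_\lambda$ on the interval $[-D_{-\lambda},D_\lambda]$, where $kk''=-1$, and it is affine on each of the two remaining intervals of $[-M,M]$. At a junction different from $0$, its derivative can only jump upwards, since $k$ is locally a maximum of two smooth functions. At $0$ both one-sided derivatives equal $\lambda$, because $|\lambda|\le h$. Thus $k$ is Lipschitz and $k''\ge-1/k$ on $(-M,M)$ in the sense of distributions. The function $K(v)=\frac h2k\bigl((2v-1)/h\bigr)$ has the required properties.
\end{proof}

\section{Proof of Theorem \ref{thm:cheeger}}\label{sec:cheeger}

The following lemma is the semigroup proof of Bobkov's inequality due to Bakry and Ledoux \cite{BL}. We include it because our profile is not smooth.

\begin{lemma}\label{lma:BL}
Let $K:[0,1]\to[0,\infty)$ be continuous and positive on $(0,1)$, with $K''\ge-1/K$ there in the sense of distributions. Then every Lipschitz function $G:\R\to[0,1]$ satisfies
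\[
K\Bigl(\int G\,d\gamma_1\Bigr)\le\int\sqrt{K(G)^2+G'^2}\,d\gamma_1.
\]
\end{lemma}

\begin{proof}
By approximation we may assume that $G$ is smooth, has bounded derivatives, and takes values in a compact interval $X\subset(0,1)$. Let $K_\varepsilon$ and $(1/K)_\varepsilon$ be mollifications with the same nonnegative kernel. On $X$ we have $K_\varepsilon''\ge-(1/K)_\varepsilon$, and $K_\varepsilon\cdot(1/K)_\varepsilon\to1$ uniformly. Multiplying $K_\varepsilon$ by a constant tending to $1$, we may therefore assume that $K$ is smooth and $KK''\ge-1$ on $X$.

Let $\mathcal L=\partial_y^2-y\partial_y$, $G_t=e^{t\mathcal L}G$ and $W=\sqrt{K(G_t)^2+G_t'^2}$. Since $\partial_tG_t'=\mathcal LG_t'-G_t'$, the chain rule gives
\[
(\mathcal L-\partial_t)W=\frac{(1+KK'')G_t'^2}{W}+\frac{(K'G_t'^2-KG_t'')^2}{W^3}\ge0,
\]
where $K,K',K''$ are evaluated at $G_t$. Hence $\int W\,d\gamma_1$ is nonincreasing in $t$. Its limit as $t\to\infty$ is $K(\int G\,d\gamma_1)$.
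\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cheeger}]
Put $\bar\sigma=\min\{\sigma,\frac12\}$. If $\sigma\ge\frac12$, let $\theta=1$. If $\sigma<\frac12$, use \eqref{eq:V} and compactness to choose $\theta\in[2\sigma,1)$ such that $JJ''\ge-\theta^2$ on $[\frac1{200},\frac{199}{200}]$. In both cases Proposition \ref{prop:nested} applies with $\mathsf J=J/\theta$ and $h=\bar\sigma/\theta$.

\smallskip
\textit{Step 1: a functional inequality.} Let $u\in\mathcal U$, $A_y=\{u>y\}$ and $G(y)=\mu_1(A_y)$. The function $G$ is Lipschitz, and
\[
v:=\int\Phi(u)\,d\mu_1=\int G\,d\gamma_1.
\]
For all but finitely many $y$,
\[
P_{\mu_1}(A_y)=\sum_{u(x)=y}w(x),\qquad|G'(y)|=\sum_{u(x)=y}\frac{w(x)}{|u'(x)|}.
\]
The sets $Q(A_y)\subset(0,1)$ are simple and nested. Proposition \ref{prop:nested} therefore provides a function $K$ with $P_{\mu_1}(A_y)\ge\theta K(G(y))$ for these $y$. By a change of variables, the triangle inequality in $\R^2$ and Lemma \ref{lma:BL},
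\begin{align*}
\int\varphi(u)\sqrt{\theta^2+u'^2}\,d\mu_1
&=\int\sum_{u(x)=y}w(x)\sqrt{1+\frac{\theta^2}{u'(x)^2}}\,d\gamma_1(y)\\
&\ge\theta\int\sqrt{K(G)^2+G'^2}\,d\gamma_1\\
&\ge\theta K(v)\ge\bar\sigma\min\{v,1-v\}.
\end{align*}
Since $1+u'^2=(\theta^2+u'^2)+(1-\theta^2)$, one more use of the triangle inequality yields
\[
\mathcal F(u)^2\ge\bar\sigma^2\min\{v,1-v\}^2+(1-\theta^2)\Bigl(\int I(\Phi(u))\,d\mu_1\Bigr)^2.
\]

\textit{Step 2: the Cheeger constant.} By Lemma \ref{lma:reduction}, every Borel set $E\subset\R^n$ satisfies
\begin{equation}\label{eq:main}
P_\mu(E)^2\ge\bar\sigma^2\min\{\mu(E),1-\mu(E)\}^2+(1-\theta^2)\Bigl(\int I(f_E)\,d\mu_1\Bigr)^2.
\end{equation}
Thus $h_\mu\ge\bar\sigma$. The half-spaces $H_t^-$ show that $h_\mu\le\sigma$, and the first assertion follows.

\smallskip
\textit{Step 3: the Cheeger sets.} Let $\sigma<\frac12$ and let $E$ be a Cheeger set. Since $\theta<1$, inequality \eqref{eq:main} forces $I(f_E)=0$ almost everywhere. So $f_E$ takes only the values $0$ and $1$, and $E=A\times\R^{n-1}$ for a locally finite union of intervals $A$.

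Passing to the complement if necessary, we may assume that $r^*$ is not an interior point of $A$. A component $(a,b)$ of $A$ with $b\le r^*$ contributes to the perimeter
\[
w(a)+w(b)\ge\sigma\bigl(Q(a)+Q(b)\bigr)\ge\sigma\mu_1((a,b)),
\]
where $w(-\infty)=Q(-\infty)=0$. Equality holds throughout only if $a=-\infty$ and $b\in\mathcal O$. Components to the right of $r^*$ are treated symmetrically.

Summing, we get $P_\mu(E)\ge\sigma\mu(E)$. As $E$ is a Cheeger set, it follows that $\mu(E)\le\frac12$ and that equality holds for every component. Hence $E$ or its complement is one of the listed sets. Conversely, each listed set has Cheeger ratio $\sigma$.
\end{proof}

\section{Proof of Theorem \ref{thm:counter}}\label{sec:counter}

Consider a finite mixture and a half-space $\{\xi\cdot(x,y)<t\}$ with $|\xi|=1$. Its measure is $\sum p_i\Phi(u_i)$ and its perimeter is $\sum p_i\varphi(u_i)$, where $u_i=t-\xi_1z_i$. By Lemma \ref{lma:monotone}, it has no smaller perimeter than the better of the two half-spaces $H_s^\pm$ of the same measure. So it is enough to compare with half-spaces perpendicular to $e_1$.

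\begin{proof}[Proof of Theorem \ref{thm:counter}(1)]
Fix $N-2$ distinct centers in $[-1,1]$, place the other two at $\pm d$, and let $d\to\infty$. The slab $\{|x|<d/2\}$ has perimeter tending to $0$ and measure tending to $1-\frac2N$.

If half-spaces $H_{t(d)}^\pm$ have perimeter tending to $0$, then the distance from $t(d)$ to every center tends to infinity. Their measures can then accumulate only at $0$, $\frac1N$, $1-\frac1N$ and $1$. For $N\ge4$, none of these numbers equals $1-\frac2N$. So for large $d$ the slab has strictly smaller perimeter than every half-space of the same measure.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:counter}(2)]
Write $p=\frac25$, $q=\frac15$ and $a=\frac14$, so that $qa=\frac1{20}$. All asymptotic statements refer to $d\to\infty$. Let
\[
\varepsilon=\min_{[0,d]}w=w(c),\qquad c\in[0,d].
\]
Then $q\varphi(d/2)\le\varepsilon\le w(d/2)\to0$, and so both $c$ and $d-c$ tend to infinity. We will use that $1-\Phi(x)=o(\varphi(x))$ as $x\to\infty$.

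\smallskip
\textit{Upper bound for $n\ge2$.} The number $q'=\mu_1((-c,c))$ satisfies
\[
|q'-q|\le2q\bigl(1-\Phi(c)\bigr)+2p\bigl(1-\Phi(d-c)\bigr)=o(\varepsilon).
\]
Choose $t$ with $q'\Phi(t)=qa$. The truncated slab $\{|x|<c,\ y_1<t\}$ has measure $qa$, and its perimeter is
\begin{equation}\label{eq:upper}
q'I\Bigl(\frac{qa}{q'}\Bigr)+2\varepsilon\,\frac{qa}{q'}=qI(a)+\frac\varepsilon2+o(\varepsilon).
\end{equation}

\textit{Lower bound on the line.} We claim that
\begin{equation}\label{eq:lower}
I_{\mu_1}(qa)\ge qI(a)+\varepsilon-o(\varepsilon).
\end{equation}
It suffices to consider, along a sequence $d\to\infty$, sets $A\subset\R$ with $\mu_1(A)=qa$ and $P_{\mu_1}(A)\le qI(a)+\varepsilon$. We may pass to subsequences. Let $a_0=\gamma_1(A)$ and $a_\pm=\gamma_1(A\mp d)$. Then
\[
pa_-+qa_0+pa_+=qa,\qquad pI(a_-)+qI(a_0)+pI(a_+)\le qI(a)+o(1).
\]
The first relation gives $a_0\le a$ and $a_\pm\le a/2$. Since $I(s)/s$ is strictly decreasing, the second then forces $a_\pm\to0$ and $a_0\to a$. Moreover $qP_{\gamma_1}(A)\le P_{\mu_1}(A)$, so $P_{\gamma_1}(A)\to I(a)$.

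By compactness, the sets $A$ converge in $L^1(\gamma_1)$ to a Gaussian isoperimetric set of measure $a$. After a reflection this set is $(-\infty,\Phi^{-1}(a))$. Hence some component of $A$ has a right endpoint $x_0\to\Phi^{-1}(a)<0$. Since $\varphi(x_0)\to I(a)$, all other boundary points of $A$ tend to infinity in absolute value, uniformly. Put
\[
S=\sum_{x\in\partial A\setminus\{x_0\}}w(x).
\]
As $a_-\to0$, the set $A$ does not contain $(-d,x_0)$. It therefore has a second boundary point in $(-d,0)$, and $S\ge\varepsilon$.

Next,
\[
|a_0-\Phi(x_0)|\le\sum_{x\in\partial A\setminus\{x_0\}}\bigl(1-\Phi(|x|)\bigr)=o(S).
\]
The Gaussian isoperimetric inequality for the outer components gives
\[
pI(a_\pm)\le S+p\varphi(x_0\mp d)=S+o(\varepsilon).
\]
Since $s=o(I(s))$ as $s\to0$, this implies $a_\pm=o(S)$. The volume constraint now shows that $\Phi(x_0)=a+o(S)$. Consequently
\[
P_{\mu_1}(A)\ge qI(\Phi(x_0))+S=qI(a)+S+o(S),
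\]
which proves \eqref{eq:lower}.

\smallskip
For large $d$, the estimates \eqref{eq:upper} and \eqref{eq:lower} give $I_\mu(\frac1{20})<I_{\mu_1}(\frac1{20})$. Every cylinder $A\times\R^{n-1}$ of measure $\frac1{20}$ has perimeter at least $I_{\mu_1}(\frac1{20})$. By the remark at the start of this section, so does every half-space of that measure. None of these sets is isoperimetric.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ADG}
L.~Ambrosio, S.~Di~Marino, and N.~Gigli.
Perimeter as relaxed Minkowski content in metric measure spaces.
\emph{Nonlinear Anal.}, 153:78--88, 2017.

\bibitem{BL}
D.~Bakry and M.~Ledoux.
L\'evy--Gromov's isoperimetric inequality for an infinite dimensional diffusion generator.
\emph{Invent. Math.}, 123:259--281, 1996.

\bibitem{BM}
F.~Barthe and B.~Maurey.
Some remarks on isoperimetry of Gaussian type.
\emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 36:419--434, 2000.

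\bibitem{BDLZ}
J.~Berry, M.~Dannenberg, J.~Liang, and Y.~Zeng.
The isoperimetric problem in the plane with the sum of two Gaussian densities.
\emph{Involve}, 11:549--567, 2018.

\bibitem{Bobkov}
S.~G. Bobkov.
An isoperimetric inequality on the discrete cube, and an elementary proof of the isoperimetric inequality in Gauss space.
\emph{Ann. Probab.}, 25:206--214, 1997.

\bibitem{BH}
S.~G. Bobkov and C.~Houdr\'e.
Isoperimetric constants for product probability measures.
\emph{Ann. Probab.}, 25:184--205, 1997.

\bibitem{Borell}
C.~Borell.
The Brunn--Minkowski inequality in Gauss space.
\emph{Invent. Math.}, 30:207--216, 1975.

\bibitem{CMV}
A.~Ca\~nete, M.~Miranda, and D.~Vittone.
Some isoperimetric problems in planes with density.
\emph{J. Geom. Anal.}, 20:243--290, 2010.

\bibitem{CK}
E.~A. Carlen and C.~Kerce.
On the cases of equality in Bobkov's inequality and Gaussian rearrangement.
\emph{Calc. Var. Partial Differential Equations}, 13:1--18, 2001.

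\bibitem{CM}
D.~Chafa\"i and F.~Malrieu.
On fine properties of mixtures with respect to concentration of measure and Sobolev type inequalities.
\emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 46:72--96, 2010.

\bibitem{Ehrhard}
A.~Ehrhard.
Sym\'etrisation dans l'espace de Gauss.
\emph{Math. Scand.}, 53:281--301, 1983.

\bibitem{KL}
W.~V. Li and J.~Kuelbs.
Some shift inequalities for Gaussian measures.
In \emph{High Dimensional Probability}, pages 233--243. Birkh\"auser, Basel, 1998.

\bibitem{Liehr}
L.~Liehr.
Cheeger's isoperimetric problem for Gaussian mixtures.
arXiv:2602.14724, 2026.

\bibitem{MR}
M.~McGonagle and J.~Ross.
The hyperplane is the only stable, smooth solution to the isoperimetric problem in Gaussian space.
arXiv:1307.7088, 2013.

\bibitem{Rosales}
C.~Rosales.
Isoperimetric and stable sets for log-concave perturbations of Gaussian measures.
arXiv:1403.4510, 2014.

\bibitem{RCBM}
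C.~Rosales, A.~Ca\~nete, V.~Bayle, and F.~Morgan.
On the isoperimetric problem in Euclidean space with density.
\emph{Calc. Var. Partial Differential Equations}, 31:27--46, 2008.

\bibitem{ST}
V.~N. Sudakov and B.~S. Tsirel'son.
Extremal properties of half-spaces for spherically invariant measures.
\emph{J. Soviet Math.}, 9:9--18, 1978.

\end{thebibliography}

\end{document}
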